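# Crossvalidation and the efficiency gain from ignoring the linearity condition

Claude

*Autonomous unpublished manuscript*

## Summary

Inverse regression becomes more efficient when $E(X\mid\beta^{T}X)$ is estimated nonparametrically, even if the linearity condition gives it exactly. We ask whether this gain survives when the estimate is tuned by crossvalidation. We study first-moment inverse regression with $p$ normal covariates, structural dimension $d$ and an independent pilot estimate of the subspace, and find the limit law when one nested series model is selected by leave-one-out crossvalidation. For every link, the retained fraction of the gain over the sample-standardized classical estimator is exponentially small in $p-d$. It is below 13% when $p=10$ and $d=2$.

Robustness is also affected. Under local violations of linearity, the estimator is uniformly root-$n$ consistent if and only if a Besov-type norm of the link is finite. For link coefficients of order $k^{-\alpha}$ this means $\alpha>1$. A lighter penalty extends the range to $\alpha>3/4$. For $\alpha\le 3/4$, every fit that uses only the covariates and is root-$n$ accurate under linearity fails, for almost all signs of the coefficients.

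*Some key words:* Crossvalidation; Inverse regression; Linearity condition; Local asymptotics; Random walk; Undersmoothing.

## 1. Introduction

Sliced inverse regression (Li, 1991) and its relatives estimate the column space of a $p\times d$ matrix $\beta$ with the help of the linearity condition, which states that $E(X\mid\beta^{T}X)$ is linear in $\beta^{T}X$. Ma & Zhu (2013) found that the asymptotic variance falls when the linear formula is replaced by a nonparametric estimate, although the formula is correct. Henmi & Eguchi (2004) had explained a similar effect for estimated weights. Ma et al. (2020) gave a geometric account of the present one, using parametric families that contain the linear formula.

In this theory the complexity of the estimate is set in advance. In practice it is chosen from the data, and Ma & Zhu (2013) suggest leave-one-out crossvalidation. However, the paradox concerns the case in which the simplest model is true, and crossvalidation is designed to detect that case. Does the gain survive the tuning?

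Consider the design of their simulation, with normal covariates, $p=10$ and $d=2$. Suppose that $X$ is regressed on an independently estimated index by a series that begins with the linear terms, and that crossvalidation chooses the length of the series. We show that the linear model is selected with limiting probability 0·95. Whatever the link and the basis, less than 13% of the promised reduction in asymptotic mean squared error remains.

A second reason for giving up the condition is protection against its failure. We determine exactly when the crossvalidated estimator gives uniform protection against local failures, again for first-moment methods near the normal model. If the $k$th coefficient of the link has order $k^{-\alpha}$, with $\alpha>1/2$, there are three regimes.

* For $\alpha>1$, crossvalidation gives uniform root-$n$ consistency.
* For $3/4<\alpha\le1$ it does not, but a lighter penalty does.
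* For $\alpha\le3/4$, any fit computed from the covariates that is root-$n$ accurate under linearity fails, for almost all signs of the coefficients.

An undersmoothed fit succeeds in all three regimes. Thus accurate estimation of $E(X\mid\beta^{T}X)$ conflicts with good estimation of $\beta$.

It is known that tuning for prediction can be unsuitable for plug-in estimation; see Bickel & Ritov (2003), McGrath & Mukherjee (2022) and Ertefaie et al. (2023). Closest to our question, Qiu et al. (2021) show that a crossvalidated series gives an efficient estimator under a condition that makes the gradient of the functional about as easy to approximate as the function being fitted. Here that function is fitted exactly by the smallest model, so we are in the opposite situation.

The random walk that governs the selected order is due to Shibata (1976) and Woodroofe (1982); see also Zhang (1992). Leeb & Pötscher (2005) discuss nonuniformity after model selection in general. Our contributions are the exact effect on the paradox, the necessary and sufficient condition for uniform root-$n$ consistency, and the threshold $3/4$ for all accurate fits.

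## 2. Some preliminaries

Let $q=p-d\ge1$, with $p$ and $d$ fixed. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. The assumptions of this section hold throughout.

The data are $n$ independent copies of $(X,Y)$ with $X\sim N(0,I_p)$, so the linearity and constant variance conditions are both true. Choose coordinates such that $X=(U^{T},V^{T})^{T}$, where $U\in\mathbb R^d$ and $Y$ depends on $X$ only through $U$.

Let $g$ be a fixed $\mathbb R^d$-valued function with $E\{g(Y)\}=0$, $E|g(Y)|^2<\infty$ and $E\{Ug(Y)^{T}\}$ nonsingular. Sliced inverse regression corresponds to $g(Y)=E(U\mid Y)$. Our estimators are unchanged by a nonsingular linear transformation of $g$, so we take $E\{Ug(Y)^{T}\}=I_d$.

Let $1,u_1,\ldots,u_d,\phi_1,\phi_2,\ldots$ be an orthonormal basis of $L^2\{N(0,I_d)\}$, for example the Hermite basis. Write
$$m(u)=E\{g(Y)\mid U=u\}=u+\sum_{k\ge1}\phi_k(u)m_k,\qquad \sigma^2=E|g(Y)-m(U)|^2 .$$
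We call $m$ the link and $m_k\in\mathbb R^d$ its coefficients.

The smoothing is done at a pilot estimate of the subspace, obtained from auxiliary data. We condition on these data. The pilot is then a nonrandom sequence of orthogonal matrices $(B_n,C_n)\to I_p$, where $B_n$ has $d$ columns. No rate is required. Put $\bar U_i=B_n^{T}X_i$ and $\bar V_i=C_n^{T}X_i$, and let $\bar V$ be the matrix with rows $\bar V_i^{T}$. The $\bar U_i$ and $\bar V_i$ are independent standard normal vectors.

A *fit* is an $n\times q$ matrix $\hat E$, computed from $X_1,\ldots,X_n$, whose rows $\hat e_i^{T}$ estimate $E(\bar V_i^{T}\mid\bar U_i)$. With $g_i=g(Y_i)$, we estimate the subspace by the column space of
$$\sum_{i=1}^n(X_i-C_n\hat e_i)g_i^{T}.\tag{1}$$
This is a one-step form of the estimating equation of Ma & Zhu (2013), in which the fitted departure from linearity is held at its pilot value. Using the linearity condition means taking $\hat E=0$.

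We express the estimate as the column space of $(I_d,\hat\theta^{T})^{T}$, so the $q\times d$ matrix $\hat\theta$ is the estimation error. Call a fit *accurate* if $\|\hat E\|=O_p(1)$ under the normal model, that is, if it is root-$n$ consistent in the empirical norm. For an accurate fit, the Cauchy–Schwarz inequality gives $\sum\hat e_ig_i^{T}=O_p(n^{1/2})$. The upper block of (1) is then $n\{I_d+o_p(1)\}$, and
$$n^{1/2}\hat\theta=n^{-1/2}\sum_{i=1}^n(V_i-\hat e_i)g_i^{T}+o_p(1).\tag{2}$$

To describe local violations of linearity, let $\delta=\sum_k\delta_k\phi_k$, where $\delta_k\in\mathbb R^q$ and $\sum|\delta_k|^2<\infty$. Under $P_\delta$ the law of $(U,Y)$ is unchanged, and $V-n^{-1/2}\delta(U)$ is standard normal and independent of $(U,Y)$. The loglikelihood ratio with respect to $P_0$ is
$$n^{-1/2}\sum_i\delta(U_i)^{T}V_i-(2n)^{-1}\sum_i|\delta(U_i)|^2 .$$
Hence $P_\delta$ is contiguous to $P_0$, and (2) also holds under $P_\delta$. We call an estimator *stable* if it is uniformly root-$n$ consistent near linearity, in the sense that
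$$\lim_{T\to\infty}\ \sup_\delta\ \limsup_{n\to\infty}P_\delta(n^{1/2}\|\hat\theta\|>T)=0 .$$

Our limit laws involve independent $N(0,I_q)$ vectors $\varepsilon_k$ and the quantities
$$Z_k=\delta_k+\varepsilon_k,\qquad \Xi_k=\sum_{j>k}Z_jm_j^{T}.$$
They also involve the normal limit $W$ of $W_n=n^{-1/2}\sum V_i\{g_i-m(U_i)\}^{T}$. The matrix $W$ is centred and independent of the $\varepsilon_k$, and $E\|W\|^2=q\sigma^2$.

Let $H_k$ be the hat matrix for regression on $1,\bar U,\phi_1(\bar U),\ldots,\phi_k(\bar U)$. By Lemma A1 in the Appendix, the fit $H_k\bar V$ with $k$ fixed gives the limit $W+\Xi_k$. The case $k=0$ has the same limit as the classical estimator with $X$ standardized by its sample mean and covariance.

If $k\to\infty$ slowly enough, a diagonal argument gives $n^{1/2}\hat\theta=W_n+o_p(1)$, which is the expansion in Theorem 1 of Ma & Zhu (2013). By contiguity this undersmoothed estimator is stable for every link. Under linearity, its gain in asymptotic mean squared error over $k=0$ is $q\sum_k|m_k|^2$.

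## 3. The crossvalidated series estimator

Let $h_{ik}$ be the $i$th diagonal entry of $H_k$, and let $r_{ik}^{T}$ be the $i$th row of $(I-H_k)\bar V$. Let $\hat k$ minimize
$$\mathrm{CV}(k)=\sum_{i=1}^n|r_{ik}|^2/(1-h_{ik})^2\qquad(0\le k\le K_n),$$
and take $\hat E=H_{\hat k}\bar V$. Every model reproduces $\bar U$ exactly, so this is also the leave-one-out criterion for the regression of the whole vector $X$ on $\bar U$. We require only that $K_n\to\infty$ and that the largest leverage tend to zero; this is Condition A1 in the Appendix.

**Theorem 1.** *Under Condition A1, the crossvalidated fit is accurate. Under each $P_\delta$, $(\hat k,n^{1/2}\hat\theta)$ converges in distribution to $(\kappa,W+\Xi_\kappa)$, where $\kappa$ is the almost surely unique maximizer over $k\ge0$ of*
$$S_k=\sum_{j=1}^k(|Z_j|^2-2q),\qquad S_0=0 .$$

The selected order does not diverge, so part of the efficiency loss remains. Theorem 2 says how much.

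**Theorem 2.** *Let $\delta=0$. The limit in Theorem 1 satisfies*
$$E\|W+\Xi_\kappa\|^2=q\sigma^2+q\sum_{k\ge1}(1-a_k)|m_k|^2 .$$
*The numbers $a_k\in(0,1)$ depend only on $k$ and $q$, and*
$$\sum_{k\ge1}a_k=s_q=\sum_{j\ge1}\mathrm{pr}(\chi^2_{qj+2}>2qj)\le\frac{2(2/e)^{q/2}}{1-(2/e)^{q/2}} .$$
*Hence, for every nonlinear link, the retained fraction of the gain, $\sum a_k|m_k|^2/\sum|m_k|^2$, is less than $\min(1,s_q)$. Moreover,*
$$\mathrm{pr}(\kappa=0)=\exp\Big\{-\sum_{j\ge1}j^{-1}\mathrm{pr}(\chi^2_{qj}>2qj)\Big\}.$$

Summing the series gives $s_4\approx0{\cdot}43$, $s_8\approx0{\cdot}129$ and $s_{16}\approx0{\cdot}02$. For $q=8$, $\mathrm{pr}(\kappa=0)\approx0{\cdot}95$. Standard errors based on the undersmoothed limit $W$ are too small whenever $m$ is nonlinear.

**Remark 1.** The exponential decay in $q$ comes from using one order for all coordinates. If each column of $\bar V$ receives its own order, the results apply to each row of $\hat\theta$ with $q=1$. The retained fraction is still below one, and it is arbitrarily small for links whose nonlinear part lies in high-order terms.

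We next consider local violations. Define
$$M_j=\Big(\sum_{2^j\le k<2^{j+1}}|m_k|^2\Big)^{1/2},\qquad N=\sum_{j\ge0}2^{j/2}M_j .$$

**Theorem 3.** *Under Condition A1, the crossvalidated estimator is stable if and only if $N<\infty$. For an absolute constant $c>0$,*
$$c\,d^{-2}qN^2\le\sup_\delta E\|\Xi_\kappa\|^2\le4qN^2 .$$

If $|m_k|\asymp k^{-\alpha}$, then $N<\infty$ exactly when $\alpha>1$. In the usual correspondence between coefficients and smoothness, $N$ is the analogue of the norm of the Besov space $B^{d/2}_{2,1}$.

Very simple models can fail the condition. For $d=1$ and $Y=\mathrm{sign}(U)$, the Hermite coefficients of odd degree have order $k^{-3/4}$, so $N=\infty$ and the crossvalidated estimator is not stable. In this model $\sigma^2=0$, and undersmoothing gives $n^{1/2}\hat\theta\to0$ in probability under every $P_\delta$.

## 4. Other fits

It is natural to ask whether a different rule could remain accurate and also be stable. Let $\pi(k)=k^{1/2}\log(k+1)$, and let $k^*$ minimize
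$$\|(I-H_k)\bar V\|^2+qk+\pi(k)\qquad(0\le k\le K_n).$$
This penalty lies just above the minimal one, in the sense of Birgé & Massart (2007). Crossvalidation behaves like the penalty $2qk$.

**Theorem 4.** (i) *Let $b_k\in\mathbb R^d$ satisfy $\sum|b_k|^2<\infty$ and $\sum|b_k|^{4/3}=\infty$, and take any accurate fit. For almost every sequence of independent symmetric signs $\tau_k$, the resulting estimator is not stable in any model with $m_k=\tau_kb_k$.*

(ii) *Under Condition A1, the fit $H_{k^*}\bar V$ is accurate. Its estimator is stable whenever $\sum_j2^{j/4}(j+1)^{1/2}M_j<\infty$, and in particular whenever $|m_k|=O(k^{-\alpha})$ with $\alpha>3/4$.*

Part (i) covers $|m_k|\asymp k^{-\alpha}$ for $1/2<\alpha\le3/4$, so the exponent $3/4$ is sharp. It allows nonlinear fits, and fits that know the true subspace.

Part (i) also has a consequence when linearity holds exactly. If $n^{1/2}\hat\theta=W_n+o_p(1)$ under $P_0$, then the estimator is stable by contiguity. Therefore no accurate fit yields the expansion of Ma & Zhu (2013) for all links.

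Finally, we show that the loss of the gain for large $q$ is not peculiar to series. Consider two procedures, each with a fixed number $J\ge2$ of candidates that may change with $n$.

(a) The candidates are leave-one-out Nadaraya–Watson fits of $\bar V$ on $\bar U$, with $J$ bandwidths that include $\infty$. The kernel is nonnegative and compactly supported, as specified in Condition A2.

(b) The sample is divided into a fixed number $F$ of folds. The candidates are arbitrary learners that predict the $\bar V_i$ in each fold from all the $\bar U_i$ and from the $\bar V_i$ in the other folds. One candidate is identically zero.

In both cases, $\hat E$ is the candidate that minimizes $\|\bar V-\hat E\|^2$. The classical estimator, with $\hat E=0$, has asymptotic mean squared error $qE|g(Y)|^2$.

**Theorem 5.** *Under $P_0$, every subsequential limit $\xi$ of $n^{1/2}\hat\theta$ satisfies*
$$\left|\left\{\frac{E\|\xi\|^2}{qE|g(Y)|^2}\right\}^{1/2}-1\right|\le\left(\frac{C\log J}{q}\right)^{1/2}.$$
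*In case* (a), *$C$ depends only on $d$ and the kernel. In case* (b), *$C=8F$.*

The grid in (a) may contain undersmoothing bandwidths. When $q$ is large compared with $\log J$, their presence brings almost no benefit.

## 5. Discussion

The efficiency gain arises because the fit follows the noise in $\bar V$ and so removes that noise from the estimating equation. A rule that tunes for prediction tries to avoid following noise. Within the series method, a simple remedy is to search only over $k\ge k_0$. The proofs of Theorems 1 and 2 then bound the remaining loss under linearity by $q\sum_{k>k_0}|m_k|^2$. Fits that use the responses are outside the scope of Theorem 4, as are equations that also centre $g(Y)$ (Ma & Zhu, 2012).

Our results are restricted to normal covariates and their local perturbations, a fixed $g$, first-moment methods and an independent pilot. They do not cover a local constant fit of the whole vector $X$ with one common bandwidth. There the bias in fitting the linear function $B_n^{T}X$ enters the crossvalidation criterion and favours small bandwidths. This is consistent with Theorem 4: a fit based on the covariates can deliver the full expansion for every link only by failing to be root-$n$ accurate for the correct linear model.

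## Appendix

### List of regularity conditions

*Condition A1.* We have $K_n\to\infty$. Under $P_0$, the design matrix of the largest model has full column rank with probability tending to one, and $h^*=\max_ih_{iK_n}\to0$ in probability. For any basis, this holds if $K_n$ grows slowly enough.

*Condition A2.* For positive constants $c_1,c_2,t_1,t_2$, the kernel satisfies $c_11(|u|\le t_1)\le K(u)\le c_21(|u|\le t_2)$. When a window is empty, or the bandwidth is infinite, the fit is the leave-one-out mean.

### Technical details

Put $A_k=\|H_k\bar V\|^2$ and $Z_{nj}=n^{-1/2}\sum_iV_i\phi_j(U_i)$, and let
$$\Xi_{nk}=n^{-1/2}\sum_iV_i\Big\{m(U_i)-U_i-\sum_{j\le k}\phi_j(U_i)m_j\Big\}^{T}.$$

**Lemma A1.** *Under each $P_\delta$, any finite collection of $W_n$, $Z_{nj}$ and $\Xi_{nk}$ converges jointly to the corresponding $W$, $Z_j$ and $\Xi_k$. For fixed $k$, the fit $H_k\bar V$ gives*
$$n^{1/2}\hat\theta=W_n+\Xi_{nk}+o_p(1),\qquad A_k-A_0=\sum_{j\le k}|Z_{nj}|^2+o_p(1).$$

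*Proof.* For the first assertion, write $V_i$ as $n^{-1/2}\delta(U_i)$ plus normal noise. Apply the law of large numbers to the first part and the central limit theorem to the second.

By contiguity, it suffices to prove the expansions under $P_0$. Let $\Phi$ be the vector of the first $k+d+1$ basis functions. Rotations act continuously on $L^2\{N(0,I_p)\}$. Hence $\Phi(\bar U_1)-\Phi(U_1)$ and $\bar V_1\Phi(\bar U_1)^{T}-V_1\Phi(U_1)^{T}$ tend to zero in mean square. The latter is centred, so
$$n^{-1/2}\sum_i\bar V_i\Phi(\bar U_i)^{T}=n^{-1/2}\sum_iV_i\Phi(U_i)^{T}+o_p(1).$$
In addition, in probability,
$$n^{-1}\sum_i\Phi(\bar U_i)\Phi(\bar U_i)^{T}\to I,\qquad n^{-1}\sum_i\Phi(\bar U_i)g_i^{T}\to E\{\Phi(U)m(U)^{T}\}.$$
The least squares formula now gives the expansion of $A_k-A_0$, and
$$n^{-1/2}\sum_i\hat e_ig_i^{T}=n^{-1/2}\sum_iV_iU_i^{T}+\sum_{j\le k}Z_{nj}m_j^{T}+o_p(1).$$
Substitution in (2) completes the proof. □

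*Proof of Theorem 1.* Work first under $P_0$, conditionally on the $\bar U_i$. Put $\rho_k=k+d+1$ and $D_k=\sum_ih_{ik}|\bar V_i|^2$. Because the models are nested, $h_{ik}\le h^*$ and $D_k$ is nondecreasing in $k$. Also,
$$E(D_k)=q\rho_k,\qquad\mathrm{var}(D_k)=2q\sum_ih_{ik}^2\le2qh^*\rho_k .$$
The increments of $A_k$ are independent $\chi^2_q$ variables.

For fixed $k$ we have $D_k\to q\rho_k$ in probability, and
$$\Big|\sum_ih_{ik}|r_{ik}|^2-D_k\Big|\le2(D_kh^*A_k)^{1/2}+h^*A_k=o_p(1).$$
Since $(1-h)^{-2}=1+2h+O(h^2)$, it follows that
$$\mathrm{CV}(k)-\|\bar V\|^2=-A_k+2q\rho_k+o_p(1).\tag{A1}$$

For general $k\le K_n$, use $(1-h)^{-2}\ge1+2h$ and $|x-y|^2\ge\frac78|x|^2-8|y|^2$. These give
$$\mathrm{CV}(k)-\|\bar V\|^2\ge\tfrac74D_k-(1+16h^*)A_k .\tag{A2}$$
By Chebyshev's inequality, $\mathrm{pr}(D_k<0{\cdot}9q\rho_k)\le200h^*/(q\rho_k)$. Sum this bound along a geometric sequence of ranks with ratio at most 1·1, and use monotonicity. With probability tending to one, $D_k\ge0{\cdot}8q\rho_k$ for all $10\le k\le K_n$.

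By the strong law, $A_k\le1{\cdot}2q\rho_k$ for all $k_0\le k\le K_n$, with a probability that tends to one as $k_0\to\infty$, uniformly in $n$. On these events, and once $h^*$ is small, the right side of (A2) exceeds $0{\cdot}1q\rho_k$ for $k\ge k_0$. Since $\mathrm{CV}(0)-\|\bar V\|^2=O_p(1)$, the sequence $\hat k$ is tight. Therefore $\|\hat E\|^2=A_{\hat k}=O_p(1)$.

Tightness and (A1) carry over to $P_\delta$ by contiguity. By Lemma A1, the variables $\mathrm{CV}(0)-\mathrm{CV}(k)$ converge to $S_k$ in finite-dimensional distributions, jointly with $W_n$ and the $\Xi_{nk}$. Almost surely $S_k/k\to-q$ and the $S_k$ are distinct, so $\kappa$ is finite and unique. Apply the continuous mapping theorem on $\{0,\ldots,k_0\}$, and then let $k_0\to\infty$. □

*Proof of Theorem 2.* The variable $\kappa$ depends only on the norms $|Z_k|$. Given these norms, the $Z_k$ are independent and centred. Hence
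$$E\|\Xi_\kappa\|^2=q\sum_k(1-a_k)|m_k|^2,\qquad a_k=q^{-1}E\{|Z_k|^21(\kappa\ge k)\}.$$
Both $\{\kappa=0\}$ and $\{\kappa\ge k\}$ have positive probability, so $0<a_k<1$.

For a random walk with continuously distributed steps and negative mean, the identities of Sparre Andersen and Spitzer (Spitzer, 1956; Feller, 1971, Chs XII and XVIII) state that
$$\mathrm{pr}(\kappa=0)=\exp\Big\{-\sum_jj^{-1}\mathrm{pr}(S_j>0)\Big\},\quad E(\kappa)=\sum_j\mathrm{pr}(S_j>0),\quad E(S_\kappa)=\sum_jj^{-1}E(S_j^+).\tag{A3}$$
Since $\sum_{k\le\kappa}|Z_k|^2=S_\kappa+2q\kappa$, we obtain
$$q\sum_ka_k=\sum_jj^{-1}E\{\chi^2_{qj}1(\chi^2_{qj}>2qj)\}=q\sum_j\mathrm{pr}(\chi^2_{qj+2}>2qj).$$
Finally, $E\exp(\chi^2_\nu/4)=2^{\nu/2}$, so the $j$th probability is at most $2(2/e)^{qj/2}$. □

*Proof of Theorem 3.* The definition of $\kappa$ implies $\sum_{\kappa<k\le l}|Z_k|^2\le2ql$ for every $l$. Apply the Cauchy–Schwarz inequality within each dyadic block. For every $\delta$, almost surely,
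$$\|\Xi_\kappa\|\le\sum_j(2q\,2^{j+1})^{1/2}M_j=2q^{1/2}N .$$
This proves the upper bound, and stability when $N<\infty$.

For the converse, let $M_{j,v}$ be the analogue of $M_j$ for the $v$th coordinates $m_{kv}$. Choose $v$ such that $\sum_j2^{j/2}M_{j,v}\ge N/d$, and fix an integer $L$. For $k$ in the $j$th block, with $j\le L$ and $M_{j,v}>0$, put
$$\delta_k=\frac{q^{1/2}}6\,2^{(j-1)/2}\frac{m_{kv}}{M_{j,v}}\,(1,0,\ldots,0)^{T}.$$
Put $\delta_k=0$ otherwise. Then $\sum_{k\le l}|\delta_k|^2\le ql/36$ for every $l$.

Let $\mathcal E$ be the event that $\sum_{k\le l}|\varepsilon_k|^2\le3ql/2$ for every $l$. Chernoff's bound gives $\mathrm{pr}(\chi^2_{qj}>3qj/2)\le\gamma^j$, where $\gamma=(1{\cdot}5e^{-1/2})^{1/2}<1$. By the first identity in (A3), $\mathrm{pr}(\mathcal E)\ge1-\gamma$.

Since $(3/2)^{1/2}+1/6<2^{1/2}$, the triangle inequality shows that $\kappa=0$ on $\mathcal E$. On this event, the $(1,v)$ entry of $\Xi_\kappa$ is
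$$b_L+\sum_k\varepsilon_{k1}m_{kv},\qquad b_L=(q/72)^{1/2}\sum_{j\le L}2^{j/2}M_{j,v}.$$
The random term is symmetric conditionally on $\mathcal E$, and so is $W$. Therefore
$$E\|\Xi_\kappa\|^2\ge(1-\gamma)b_L^2,\qquad\mathrm{pr}(\|W+\Xi_\kappa\|\ge b_L)\ge(1-\gamma)/2 .$$
Letting $L\to\infty$ gives the lower bound, and instability when $N=\infty$. □

*Proof of Theorem 4.* (i) We use the mixture argument of nonparametric testing (Ingster & Suslina, 2003). Choose $v$ such that $\Lambda_l=\sum_{k\le l}|b_{kv}|^{4/3}\to\infty$. For large $l$ and $k\le l$, put
$$w_k=|b_{kv}|^{1/3}\Lambda_l^{-1/4},\qquad\delta_k=\tau_k\,\mathrm{sign}(b_{kv})\,w_k\,(1,0,\ldots,0)^{T},$$
and put $\delta_k=0$ for $k>l$. Denote the resulting law by $P_{\tau,l}$. We have $\sum w_k^4=1$, and the distribution of the covariates under $P_{\tau,l}$ does not depend on the link.

Average the likelihood ratio over $\tau_1,\ldots,\tau_l$. Under $P_0$ this average converges in distribution to
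$$R=\prod_{k\le l}\cosh(w_k\varepsilon_{k1})\exp(-w_k^2/2).$$
Here $E(R)=1$, so the averaged ratios are uniformly integrable, and $E(R^2)=\prod\cosh(w_k^2)\le e^{1/2}<2$. Truncating the ratio at any $t>0$ gives
$$\limsup_nE_\tau P_{\tau,l}(\|\hat E\|>M)\le t\limsup_nP_0(\|\hat E\|>M)+2/t .$$
Given $\eta>0$, accuracy lets us choose $t$ and $M$, independently of $l$, so that the right side is at most $\eta$.

By Fatou's lemma and Markov's inequality, the set of $\tau$ for which
$$\liminf_nP_{\tau,l}(\|\hat E\|>M)\le1/2\tag{A4}$$
has probability at least $1-2\eta$. Hence, with probability at least $1-2\eta$, (A4) holds for infinitely many $l$.

Fix such a $\tau$ and a model with $m_k=\tau_kb_k$. On the event $\|\hat E\|\le M$,
$$\Big\|n^{-1/2}\sum_i\hat e_ig_i^{T}\Big\|\le M\{E|g(Y)|^2\}^{1/2}+o_p(1).$$
Under $P_{\tau,l}$, the $(1,v)$ entry of $n^{-1/2}\sum V_ig_i^{T}$ is asymptotically normal. Its limiting mean is $\sum_{k\le l}w_k|b_{kv}|=\Lambda_l^{3/4}$, and its limiting variance does not depend on $l$. Letting $l\to\infty$ along (A4), we conclude from (2) that
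$$\sup_\delta\limsup_nP_\delta(n^{1/2}\|\hat\theta\|>T)\ge1/2$$
for every $T$. Since $\eta$ is arbitrary, this holds for almost every $\tau$.

(ii) Under $P_0$, $A_k-A_0-qk$ is a centred random walk with $\chi^2_q-q$ steps. By the law of the iterated logarithm, $k^*$ is tight, so the fit is accurate. As in Theorem 1, the limit under $P_\delta$ is $W+\Xi_{\kappa^*}$, where $\kappa^*$ maximizes $\sum_{j\le k}(|Z_j|^2-q)-\pi(k)$.

Write $\Delta_{il}=\sum_{i<k\le l}|\delta_k|^2$ and $Q_{il}=-2\sum_{i<k\le l}\delta_k^{T}\varepsilon_k-\Delta_{il}/2$. For $l>\kappa^*$, maximality gives $\sum_{\kappa^*<k\le l}(|Z_k|^2-q)\le\pi(l)$. Therefore
$$\tfrac12\Delta_{\kappa^*l}\le\pi(l)+2\max_{i\le l}\Big|\sum_{k\le i}(|\varepsilon_k|^2-q)\Big|+\max_{0\le i<l}Q_{il}.$$
By the law of the iterated logarithm, the middle term is at most $\pi(l)$ times a finite random variable that does not depend on $l$ or $\delta$.

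For the last term, $E\exp(Q_{il}/4)=1$. A union bound shows that, for every $\delta$, with probability at least $1-e^{-t}$,
$$Q_{il}\le4t+12\log(l+1)\qquad(0\le i<l<\infty).$$
Thus $\Delta_{\kappa^*l}\le T_\delta\,\pi(l)$ for all $l>\kappa^*$, where the family of variables $T_\delta$ is tight. Applying the Cauchy–Schwarz inequality by blocks, we obtain
$$\|\Xi_{\kappa^*}\|\le T_\delta^{1/2}\sum_j\pi(2^{j+1})^{1/2}M_j+\sup_i\Big\|\sum_{k>i}\varepsilon_km_k^{T}\Big\| .$$
The first series converges by assumption. The supremum is almost surely finite and does not depend on $\delta$. This proves stability. □

*Proof of Theorem 5.* We first bound the size of the selected fit, by the usual argument for oracle inequalities (van der Vaart et al., 2006). Let $\langle\cdot,\cdot\rangle$ be the Frobenius inner product.

In case (b), comparison with the zero fit gives $\|\hat E\|^2\le2\langle\bar V,\hat E\rangle$. Hence
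$$\|\hat E\|^2/8\le\max_jQ_j,\qquad Q_j=\langle\bar V,\hat E_j\rangle/2-\|\hat E_j\|^2/8,$$
where $\hat E_j$ is the $j$th candidate. Split $Q_j$ into its $F$ contributions from the folds. The exponential of each has mean one, by conditioning on the $\bar U_i$ and on the other folds. Convexity gives $E\exp(Q_j/F)\le1$. Therefore $E\|\hat E\|^2\le8F\log J$.

In case (a), condition on the $\bar U_i$. Let $G_h$ be the leave-one-out smoother matrix at bandwidth $h$. It has zero diagonal and unit row sums. Its column sums are bounded by a covering argument (Devroye & Wagner, 1980), as follows.

Cover a ball of radius $t_2h$ about $\bar U_j$ by $n_0$ cells of diameter at most $t_1h$, where $n_0$ does not depend on $h$. Rows with nonempty windows whose points lie in one cell contribute at most $2c_2/c_1$ to column $j$. Rows with empty windows contribute at most one in total. Consequently $\Gamma_h=G_h-G_\infty$ has operator norm at most $L=1+(1+2n_0c_2/c_1)^{1/2}$.

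Put
$$\Pi=I-G_\infty=\frac n{n-1}\,(I-11^{T}/n).$$
This matrix has operator norm at most 2. Since $\Gamma_h$ has zero diagonal and $\Gamma_h1=0$, we have $\mathrm{tr}(\Pi\Gamma_h)=0$. Comparison with the infinite bandwidth gives
$$\|\Gamma_{\hat h}\bar V\|^2\le\max_h\mathrm{tr}(\bar V^{T}\Omega_h\bar V),\qquad\Omega_h=2(\Pi\Gamma_h+\Gamma_h^{T}\Pi)-\Gamma_h^{T}\Gamma_h .$$
Here $\mathrm{tr}(\Omega_h)=-\|\Gamma_h\|^2$ and $\|\Omega_h\|\le(8+L)\|\Gamma_h\|$, and the operator norm of $\Omega_h$ is at most $(8+L)^2$.

Take $\lambda=1/\{4(8+L)^2\}$. The inequality $-\log(1-x)\le x+x^2$, valid for $|x|\le1/2$, yields
$$\log E\exp\{\lambda\,\mathrm{tr}(\bar V^{T}\Omega_h\bar V)\}\le q\{\lambda\,\mathrm{tr}(\Omega_h)+2\lambda^2\|\Omega_h\|^2\}\le0 .$$
Thus $E\|\Gamma_{\hat h}\bar V\|^2\le4(8+L)^2\log J$. The remaining part of the fit, $G_\infty\bar V$, has norm $O_p(1)$. It contributes $o_p(1)$ to (2), because $\sum g_i$ and $\sum\bar V_i$ are $O_p(n^{1/2})$ and $\sum\bar V_ig_i^{T}=O_p(n)$.

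In both cases the fit is therefore accurate. Pass to a subsequence along which $n^{1/2}\hat\theta$ and the scaled error of the classical estimator converge jointly, to $\xi$ and $\tilde\xi$. By (2), the Cauchy–Schwarz inequality and Fatou's lemma,
$$E\|\xi-\tilde\xi\|^2\le C(\log J)\,E|g(Y)|^2 .$$
Since $E\|\tilde\xi\|^2=qE|g(Y)|^2$, Minkowski's inequality completes the proof. □
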